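# KKT Convergence of NS-Alternating with Fixed Kernels: A Boundedness-First Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—NS-Alternating is the splitting algorithm behind the MASTER framework of Zhang, Sun, Su, Qu and Li for reconciling social networks. Their main theorem concerns fixed kernel matrices, a sufficiently large row bound $\tau$, and a penalty $\rho$ above three thresholds derived for unit loss weights. It states that the iterates are bounded, the two factors agree in the limit, and every limit point is a KKT point. We give a short, self-contained proof. The key observation is that the least-squares step alone bounds the iterates, through a scalar contraction. One descent inequality then gives convergence, with no lower-bound lemma and no help from the proximal term. Only the first of the three thresholds is needed. We also prove the equivalence that requires $\tau$ to be large, and show by example that this assumption cannot be dropped.

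**Index Terms**—network alignment, matrix factorization, nonconvex ADMM, KKT convergence

## 1 INTRODUCTION

Reconciling social networks means deciding which accounts on different platforms have the same owner. MASTER [1], [2] treats this task as a joint symmetric factorization of structure and attribute matrices. Its solver, NS-Alternating, duplicates the unknown factor, bounds the rows of the copy, and ties the two together by a multiplier. Theorem 2 of [1] asserts that, for given kernel matrices, the limit points of this iteration satisfy the Karush-Kuhn-Tucker (KKT) conditions.

The existing proof follows the analysis of symmetric nonnegative matrix factorization by Lu, Hong and Wang [3]. It establishes descent before anything is known about the size of the iterates, which has three costs:

- **Variable coefficients:** The multiplier estimate involves the current residual, which must be offset by a condition on the proximal weight.
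- **A separate lower bound:** Another lemma, with its own threshold, keeps the augmented Lagrangian from tending to $-\infty$.
- **Outside ingredients:** Boundedness and the passage to the limit are referred to [4], and the removal of the row constraints to [5].

This suggests a question: *Can the iterates be bounded before any descent is known?*

They can. One factor lies in a compact set by construction, and the other solves a regularized least-squares problem. The normal equations show that each residual is at most a constant plus a fixed fraction of the previous one. Our contributions, all for fixed kernels, are as follows:

- We prove convergence from any starting point, for any positive loss weights, under one explicit condition on $\rho$. Limit points are KKT points of the split problem and, for large $\tau$, of the original problem (Theorem 1).
- We deduce Theorem 2 of [1] with its own thresholds (Corollary 1). As in [1], $\tau$ is sufficiently large. The two loss weights are at most one, which includes the unit weights used in that proof.
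- We examine the particular value of $\tau$ suggested in [1]. At that value a limit point can fail to be a KKT point of the original problem. The other claims hold when there are $N\ge20$ accounts, the loss weights are at most one, and the alignment weight is at most $N/4$ (Section 4).

## 2 PROBLEM DEFINITION

We use the notation of [1] without tildes. We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, and $\|\cdot\|_2$ for the operator norm.

There are $N$ accounts in total. The similarity matrices $M,W$, the symmetric kernels $B,C\succeq0$ and the weights $\alpha,\beta,\gamma>0$ are given. The variables $H,V,\Lambda$ have one row per account. They may range over all matrices of the appropriate size or over the block diagonal ones; gradients and adjoints are taken in the chosen space.

Known correspondences enter through the linear map
$$\mathcal EH=\sqrt\gamma\,\big(EH-\mathcal R_p(EH),\ EH-\mathcal R_q(EH)\big),$$
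where $E$ selects distinct rows and $\mathcal R_p,\mathcal R_q$ permute entries. Hence $\|\mathcal E\|_2^2\le8\gamma$. Put
$$\mathcal J(H,V)=\tfrac\alpha2\|M-HBV^T\|^2+\tfrac\beta2\|W-HCV^T\|^2+\tfrac12\|\mathcal EH\|^2 .$$
For $\tau>0$, let $\Omega$ be the set of matrices whose rows all have squared norm at most $\tau$. We take this set closed, as the projection step of [1] does. With the kernels fixed, problems (5) and (6) of [1] are
$$(\mathrm P)\quad\min_H F(H):=\mathcal J(H,H),\qquad\qquad(\mathrm P_\tau)\quad\min_{H=V,\ V\in\Omega}\mathcal J(H,V).$$

**Definition (KKT points).** A KKT point of $(\mathrm P)$ is a matrix $H$ with $\nabla F(H)=0$. A KKT point of $(\mathrm P_\tau)$ is a triple $(H,V,\Lambda)$ with
$$H=V\in\Omega,\qquad\Lambda=\nabla_H\mathcal J(H,V),\qquad\langle\nabla_V\mathcal J(H,V)+\Lambda,\ Y-V\rangle\ge0\quad\forall Y\in\Omega.\tag{1}$$

The last condition is equivalent to the usual one with row multipliers, since the row constraints are convex and $0$ satisfies them strictly. At such a triple, $\nabla_V\mathcal J+\Lambda=\nabla F(H)$.

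**The iteration.** Let
$$\mathcal L(H,V,\Lambda)=\mathcal J(H,V)+\langle\Lambda,V-H\rangle+\tfrac\rho2\|V-H\|^2 .$$
The version in [1] adds $\|\Lambda\|^2/(2\rho)$, which changes no update. From any $(H^0,V^0,\Lambda^0)$, the algorithm computes
$$V^{t+1}=\arg\min_{V\in\Omega}\ \mathcal L(H^t,V,\Lambda^t)+\tfrac{\xi^t}2\|V-V^t\|^2,\tag{2}$$
$$H^{t+1}=\arg\min_H\ \mathcal L(H,V^{t+1},\Lambda^t),\tag{3}$$
$$\Lambda^{t+1}=\Lambda^t+\rho(V^{t+1}-H^{t+1}).\tag{4}$$
The proximal weights $\xi^t$ are nonnegative. NS-Alternating uses
$$\xi^t=\tfrac6\rho\,\mathcal J(H^t,V^t)\qquad(t\ge1).\tag{5}$$

**Least-squares form.** We have $\mathcal J(H,V)=\frac12\|A_VH-b\|^2$, where
$$A_VH=\big(\sqrt\alpha\,HBV^T,\ \sqrt\beta\,HCV^T,\ \mathcal EH\big),\qquad b=\big(\sqrt\alpha\,M,\ \sqrt\beta\,W,\ 0\big).$$

| Notation | Definition |
|---|---|
| $s$ | $\alpha\Vert B\Vert_2^2+\beta\Vert C\Vert_2^2$ |
| $m$ | $\Vert b\Vert$ |
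| $r$ | $\sqrt{N\tau}$, a bound for $\Vert V\Vert$ on $\Omega$ |
| $c,\ k$ | $c=2.9$ and $k=\sqrt{\rho/c}$ |
| $A_t,\ R^t$ | the map $A_{V^t}$ and the residual $A_tH^t-b$ |
| $\mathcal L^t$ | $\mathcal L(H^t,V^t,\Lambda^t)$ |
| $\Delta X$ | $X^{t+1}-X^t$ |

TABLE 1: Notation used in the proofs

Submultiplicativity of norms gives
$$\|A_V\|_2^2\le sr^2+8\gamma\quad(V\in\Omega),\qquad\|A_V-A_{V'}\|_2\le\sqrt s\,\|V-V'\|.\tag{6}$$
Our condition on the penalty is
$$\rho>2.9\,\big(sN\tau+8\gamma+3\sqrt s\,m\big),\qquad\text{that is,}\qquad k^2>sr^2+8\gamma+3\sqrt s\,m.\tag{7}$$
We take $c$ just below $3$ in order to reach the threshold of [1].

## 3 CONVERGENCE ANALYSIS

Lemma 1 bounds the iterates, Lemma 2 gives descent, and Lemma 3 removes the row constraints. The theorem follows them.

**Lemma 1.** If $k^2\ge sr^2+8\gamma$, then $(H^t,V^t,\Lambda^t)$ is bounded, and
$$\limsup_t\|R^t\|\le kr+1.35\,m,\qquad\limsup_t\|H^t\|\le1.35\,r+0.75\,m/k .$$

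*Proof.* The optimality condition of (3), combined with (4), reads
$$\Lambda^t=A_t^*R^t=\nabla_H\mathcal J(H^t,V^t)\qquad(t\ge1).\tag{8}$$
Fix $t\ge1$, and put $A=A_{t+1}$ and $Z=V^{t+1}+\Lambda^t/\rho$. By (6), both $A_t$ and $A$ have norm at most $k$. Thus $\|Z\|\le r+\|R^t\|/(ck)$.

Step (3) minimizes $\|AH-b\|^2+\rho\|H-Z\|^2$, so
$$H^{t+1}=(\rho I+A^*A)^{-1}(\rho Z+A^*b),\qquad R^{t+1}=\rho(\rho I+AA^*)^{-1}(AZ-b).$$
Since $k^2\le\rho$, the function $\sigma/(\rho+\sigma^2)$ increases on $[0,k]$. By the singular value decomposition, $(\rho I+AA^*)^{-1}A$ and $(\rho I+A^*A)^{-1}A^*$ therefore have norm at most $1/((c+1)k)$. It follows that
$$\|R^{t+1}\|\le\frac{ckr+\|R^t\|}{c+1}+m,\qquad\|H^{t+1}\|\le r+\frac{\|R^t\|}{ck}+\frac m{(c+1)k}.$$
The first recursion is a contraction with fixed point $kr+(1+1/c)m$, and $1+1/c<1.35$. Substituting this into the second gives the bound on $H^t$. Finally, (8) bounds $\Lambda^t$. $\square$

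**Lemma 2.** If (7) holds, then for all sufficiently large $t$,
$$\mathcal L^t-\mathcal L^{t+1}\ge\frac\rho{500}\big(\|\Delta H\|^2+\|\Delta V\|^2\big).\tag{9}$$

*Proof.* For $t\ge1$ put
$$h=k\|\Delta H\|,\qquad w=k\|\Delta V\|,\qquad p=\|A_{t+1}\Delta H\|,\qquad u=\|(A_{t+1}-A_t)H^t\|,$$
and let $D=p^2+ch^2+u^2+cw^2$ and $\kappa=\sqrt s\,\|R^t\|/k^2$.

If a quadratic with Hessian $Q$ is minimized over a convex set at $x^*$, its value at a point $x$ of that set exceeds the minimum by at least $\frac12\langle Q(x-x^*),x-x^*\rangle$. Hence steps (2) and (3) together lower $\mathcal L$ by at least $D/2+\xi^t\|\Delta V\|^2$.

Step (4) raises $\mathcal L$ by $\|\Delta\Lambda\|^2/\rho$. By (8),
$$\Delta\Lambda=A_{t+1}^*\Delta R+(A_{t+1}-A_t)^*R^t .$$
Since $\|\Delta R\|\le p+u$, (6) gives $\|\Delta\Lambda\|\le k(p+u+\kappa w)$. Therefore
$$\mathcal L^t-\mathcal L^{t+1}\ge\frac D2+\xi^t\|\Delta V\|^2-\frac{(p+u+\kappa w)^2}c.\tag{10}$$

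By (7), $\sqrt s\,kr\le\frac12(k^2+sr^2)<k^2-1.5\sqrt s\,m$. So Lemma 1 gives $\kappa\le1$ and $\sqrt s\,\|H^t\|\le1.35k$ for large $t$. By (6), the latter bound implies $u\le1.35w$. Also $p\le h$. Using these bounds and then the Cauchy-Schwarz inequality,
$$(p+u+\kappa w)^2\le\Big(\tfrac14p+\tfrac34h+\tfrac23u+1.45w\Big)^2\le\Big(\frac1{16}+\frac9{16c}+\frac49+\frac{1.45^2}c\Big)D\le1.43\,D.\tag{11}$$
Now (9) follows, because $\frac12-\frac{1.43}{2.9}>\frac1{500}$ and $D\ge\rho(\|\Delta H\|^2+\|\Delta V\|^2)$. $\square$

**Lemma 3.** There is a finite $\tau_0$, depending only on the data of $(\mathrm P)$, with the following property. If $\tau\ge\tau_0$, every KKT point $(H,V,\Lambda)$ of $(\mathrm P_\tau)$ satisfies $\nabla F(H)=0$. If $B,C\succeq\nu I$ with $\nu>0$, one may take $\tau_0=\max\{\|M\|,\|W\|\}/\nu$.

*Proof.* Let $\mathcal K=\{X:\ XB=XC=0,\ \mathcal EX=0\}$. Adding an element of $\mathcal K$ to $X$ changes neither $A_XX$ nor $F(X)$. Since $B,C\succeq0$, we have $A_XX=0$ only for $X\in\mathcal K$. By compactness, $\|A_XX\|\ge\mu>0$ on the unit sphere of $\mathcal K^\perp$. By scaling, $\|A_XX\|\ge\mu\|X\|$ for $X\in\mathcal K^\perp$ with $\|X\|\ge1$. Thus
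$$\mathcal S=\{X\in\mathcal K^\perp:\ \|A_XX\|\le m\}$$
is bounded. Choose $\tau_0$ so that $\mathcal S\subseteq\Omega$ for $\tau\ge\tau_0$. If $B,C\succeq\nu I$, the diagonal entries of $XBX^T$ and $XCX^T$ give $(\alpha+\beta)\nu^2\|X_i\|^4\le m^2$ for each row of each $X\in\mathcal S$. This yields the stated value.

Suppose that (1) holds and $G=\nabla F(H)\ne0$. Taking $Y$ to be a small negative multiple of $G$ gives $\langle G,H\rangle<0$. Put $P=(\sqrt\alpha\,HBH^T,\sqrt\beta\,HCH^T,0)$. Differentiating $F(\lambda H)$ at $\lambda=1$ gives
$$0>\langle G,H\rangle=2\langle P-b,P\rangle+\|\mathcal EH\|^2\ge\|A_HH\|^2-m^2 .$$
Let $X$ be the projection of $H$ onto $\mathcal K^\perp$. Then $\|A_XX\|<m$, so $Y=(1+\delta)X$ lies in $\mathcal S\subseteq\Omega$ for some $\delta>0$. The invariance of $F$ gives $G\perp\mathcal K$. Hence $\langle G,Y-H\rangle=\delta\langle G,H\rangle<0$, contradicting (1). $\square$

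**Theorem 1.** Fix $B,C\succeq0$ and let $\rho$ satisfy (7). Let $\xi^t$ follow (5), or be any bounded nonnegative sequence. Then, from any starting point:

- (i) $\|H^t-V^t\|\to0$.
- (ii) The sequence $(H^t,V^t,\Lambda^t)$ is bounded, and each limit point is a KKT point of $(\mathrm P_\tau)$.
- (iii) If $\tau\ge\tau_0$, the $H$-component of each limit point is a KKT point of $(\mathrm P)$.

*Proof.* By Lemma 1 the iterates are bounded, and hence so are $\mathcal L^t$ and $\xi^t$. Summing (9) gives $\Delta H\to0$ and $\Delta V\to0$. Since $\nabla_H\mathcal J$ is uniformly continuous on bounded sets, (8) gives $\Delta\Lambda\to0$. By (4), this is (i).

The optimality condition of (2) is
$$\big\langle\nabla_V\mathcal J(H^t,V^{t+1})+\Lambda^t+\rho(V^{t+1}-H^t)+\xi^t\Delta V,\ Y-V^{t+1}\big\rangle\ge0\qquad\forall Y\in\Omega .$$
The terms containing $\rho$ and $\xi^t$ tend to zero. Passing to the limit along a convergent subsequence, here and in (8), gives (1). This proves (ii), and Lemma 3 gives (iii). $\square$

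Theorem 2 of [1] assumes $\rho>\max\{\rho_1,\rho_2,\rho_3\}$, where
$$\rho_1=6N\tau\,\frac{\|B\|^4+\|C\|^4}{\|B\|^2+\|C\|^2},\qquad(B,C)\ne(0,0).$$
It rests on two conventions. First, $\tau$ is sufficiently large [1, Sec. 4.1]. Second, the thresholds are computed with $\alpha=\beta=1$ [1, Eqs. (21), (25), (31)]. Other weights reduce to this case by absorbing $\sqrt\alpha$ into $M,B$ and $\sqrt\beta$ into $W,C$.

**Corollary 1 (Theorem 2 of [1]).** Let $\alpha,\beta\le1$ and $(B,C)\ne(0,0)$, and let
$$\tau\ge\max\Big\{\tau_0,\ \frac{29\,(8\gamma+3\sqrt s\,m)}{sN}\Big\}.$$
If $\rho>\rho_1$, and in particular if $\rho>\max\{\rho_1,\rho_2,\rho_3\}$, then the iteration (2)-(5) is bounded, $\|H^t-V^t\|\to0$, and every limit point gives a KKT point of $(\mathrm P)$.

*Proof.* We have
$$\rho_1\ge3N\tau\big(\|B\|^2+\|C\|^2\big)\ge3sN\tau\ge2.9\big(sN\tau+8\gamma+3\sqrt s\,m\big),$$
so Theorem 1 applies. $\square$

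## 4 THE CHOICE OF THE ROW BOUND

The proof of the main theorem is complete. This section concerns the particular value $\tau=\max\{\|M\|,\|W\|\}$ that [1] adopts in its algorithm. By Lemma 3, this value suffices for passing from $(\mathrm P_\tau)$ to $(\mathrm P)$ when $B,C\succeq I$. For general kernels it does not.

### 4.1 A Counterexample

Take two networks of $n$ accounts each, with no edges, one attribute equal to $1$ on every account, and one known pair. Use embedding dimension one and $\alpha=\beta=1$. With $\mathbf 1\in\mathbb R^n$ the all-ones vector,
$$M=0,\qquad W=\operatorname{diag}(\mathbf 1\mathbf 1^T,\mathbf 1\mathbf 1^T),\qquad\tau=\sqrt2\,n .$$
Let $B=C=I/(4n)$ and $H=\sqrt\tau\operatorname{diag}(\mathbf 1,\mathbf 1)$. Then $HH^T=\tau W$, $WH=nH$ and $\mathcal EH=0$, so
$$\nabla F(H)=2HBH^THB+2(HCH^T-W)HC=-\tfrac{2-\sqrt2}4\,H\ne0 .$$
Every row of $H$ has squared norm $\tau$, so $\langle H,Y-H\rangle\le0$ for all $Y\in\Omega$. Thus $(H,H,\nabla_H\mathcal J(H,H))$ satisfies (1). It therefore satisfies the optimality conditions of (2) and (3), and is a fixed point of the iteration for every $\rho>0$. Yet $H$ is not a KKT point of $(\mathrm P)$. So the assumption that $\tau$ is large cannot be replaced by this formula.

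### 4.2 What Holds at the Suggested Value

The defining equation of $\rho_2$ is misprinted in Theorem 2 of [1]. We use the one in Lemma 3 of that paper, so $\rho_2$ is the positive root of
$$x^2+2\|E\|^2x=6\big(16N+N\tau(\|B\|^2+\|C\|^2)\big)^2 .$$
The proof in [1] gives the alignment term coefficient one, which corresponds to $\gamma=2$. The next result includes that value.

**Proposition 1.** Let $\alpha,\beta\le1$, $(B,C)\ne(0,0)$, $N\ge20$, $\gamma\le N/4$ and $\tau\ge\max\{\|M\|,\|W\|\}$. If $\xi^t$ follows (5) and $\rho>\max\{\rho_1,\rho_2\}$, then statements (i)-(iii) of Theorem 1 hold.

*Proof.* Put $a=sN\tau$. We have $\rho_1\ge3a$. Since $\|E\|^2\le N$, we also have $\rho_2\ge\sqrt6\,(a+16N)-N\ge2.4a+38N$. Hence
$$\rho>\tfrac16(5\rho_1+\rho_2)\ge2.9\,(a+8\gamma).$$
So Lemma 1 and inequality (10) apply, and it suffices to prove (9).

Let $\varepsilon=\sqrt s\,m/k^2$ and $y=\sqrt{\xi^t}\,\|\Delta V\|$. From $m\le\sqrt2\,\tau$ we get $\varepsilon\le\sqrt2/(N\sqrt s)$, and (5) gives $y\ge\kappa w/\sqrt s$. Since $\sqrt s\,r<k$, Lemma 1 gives, for large $t$,
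$$\kappa\le1+1.35\varepsilon,\qquad u\le(1.35+0.75\varepsilon)\,w .$$

If $\kappa\le0.7$, then $p+u+\kappa w\le\frac14p+\frac34h+u+0.7w$. By Cauchy-Schwarz, the square of this is at most $1.43D$.

If $\kappa>0.7$, then
$$p+u+\kappa w\le\tfrac14p+\tfrac34h+\tfrac23u+1.45w+1.6\,\varepsilon w,\qquad1.6\,\varepsilon w\le\frac{1.6\sqrt2}{0.7N}\,y\le\frac y6 .$$
As in (11), the square is at most $(1.43+\frac1{72})(D+2y^2)$.

In both cases, (10) gives $\mathcal L^t-\mathcal L^{t+1}\ge(\frac12-\frac{1.444}{2.9})(D+2y^2)\ge D/500$. $\square$

When $N<20$ or $\gamma>N/4$, we do not decide whether the thresholds of [1] always imply (i) and (ii) at the suggested $\tau$. In those cases Theorem 1 applies under (7), and Corollary 1 applies for large $\tau$.

## 5 RELATED WORK

Our analysis draws on work in three areas.

**Splitting for symmetric factorization:** The closest earlier work is that of Lu, Hong and Wang [3]. The form of the iteration (2)-(5) is theirs, and [1], [2] adapt it to several networks. The use of the curvature terms $p^2$ and $u^2$ against the multiplier step also comes from [3]. That paper regards the residual-dependent proximal weight as crucial, whereas Theorem 1 allows $\xi^t=0$ under (7). Zhu et al. [6] use a penalty without multipliers and obtain boundedness from descent.

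**Nonconvex ADMM:** Writing the multiplier as a gradient, as in (8), and weighing primal descent against dual ascent are standard devices for the alternating direction method of multipliers (ADMM). See Hong, Luo and Razaviyayn [4] and Wang, Yin and Zeng [7]. Those analyses assume a Lipschitz gradient, which $\mathcal J$ does not have globally. For a related splitting, Han et al. [8] prove boundedness together with descent, using compact level sets and a condition on the starting point. Chen and Goulart [9] treat a bilinear objective. There the multiplier is a linear function of the compactly constrained factor, so boundedness is immediate. Lemma 1 can be seen as the analogue for an objective that is quadratic in the free factor.

**Row constraints:** For symmetric nonnegative factorization, Vandaele et al. [5] observed that a row bound preserves global minimizers, and [3, Lemma 2] shows that a suitable bound preserves KKT points. Lemma 3 proves the direction needed here, allowing singular kernels and the alignment term.

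| Step | Proof in [1] | This proof |
|---|---|---|
| Bounded iterates | after descent, referred to [4] | first, by a scalar contraction |
| Descent | two lemmas, with a condition on the proximal weight | one lemma, for any $\xi^t\ge0$ |
| Lower bound on $\mathcal L^t$ | a separate lemma and threshold | immediate from boundedness |
| From $(\mathrm P_\tau)$ to $(\mathrm P)$ | referred to [5] | proved in Lemma 3 |

TABLE 2: The two proofs of the main theorem

## 6 CONCLUSION

We proved the KKT convergence theorem for NS-Alternating, with fixed kernels and a sufficiently large row bound, by reversing the usual order of the argument. The least-squares step bounds the iterates on its own. The augmented Lagrangian is then automatically bounded, and one Cauchy-Schwarz estimate shows that it eventually decreases. The proof uses only linear algebra, compactness and first-order optimality conditions. Like the original theorem, it makes no claim about the outer loop that updates the kernels.
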